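\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\pr}{\operatorname{pr}}

\title{The frequency of the Bayesian `star paradox' obeys a one-quarter law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Keywords: star trees, posterior probabilities, moderate and large deviations

\noindent Running head: The frequency of the star paradox

\begin{abstract}
When sequences evolve on an unresolved (`star') tree, a Bayesian analysis may still give one resolved tree a posterior probability above $1-\epsilon$. Steel and Matsen proved, for three taxa and fixed $\epsilon$, that the chance of this does not vanish as the sequences grow. We determine how large the chance is. It is asymptotic to $\epsilon/4$ whenever $\epsilon\to0$ subexponentially in the sequence length, for any reversible substitution model, any edge length and any continuous positive prior density shared by the three trees. In the two-state model it remains of order $\epsilon$ down to an explicit exponentially small threshold, and no further. For polytomies on any number of taxa we find the power of $\epsilon$ that takes the place of this linear law.
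\end{abstract}

\section{Introduction}

Yang and Rannala (2005) and Lewis, Holder and Holsinger (2005) observed that data from a star tree sometimes give overwhelming posterior support to one of its resolutions. Kolaczkowski and Thornton (2006) suggested that the effect might disappear for very long sequences. Steel and Matsen (2007) proved that it does not. Write $\pi_n(\epsilon)$ for the probability that $n$ sites from the star tree give a specified resolution a posterior probability above $1-\epsilon$. Their theorem says that, for three taxa, two states and fixed $\epsilon>0$, $\pi_n(\epsilon)$ does not tend to $0$. Falconnet (2010) extended this to less regular priors. Both proofs use a fluctuation of order $\epsilon^{-1/2}$ standard deviations, so the lower bound they give for $\pi_n(\epsilon)$ has the form $e^{-C/\epsilon}$.

The limiting distribution of the posterior probabilities was found by Yang (2007) for three taxa and by Susko (2008) for four. Susko (2015) treated more taxa and partially resolved trees, and Yang and Zhu (2018) studied misspecified models. These limit laws express $\lim_n\pi_n(\epsilon)$, for fixed $\epsilon$, as a Gaussian integral that can be evaluated numerically. Convergence in distribution does not, however, determine the order of $\pi_n(\epsilon)$ when $\epsilon$ decreases with $n$, and it is posterior probabilities extremely close to $1$ that cause most concern in practice.

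This leaves the question answered here: how often does the paradox occur, as a function of both $n$ and $\epsilon$? In the setting of Steel and Matsen we show that
$$\pi_n(\epsilon)\sim\frac{\epsilon}{4}\qquad\text{whenever }\epsilon\to0\text{ and }\log(1/\epsilon)=o(n).$$
We also find a constant $a_*$ such that $\pi_n(e^{-an})$ has order $e^{-an}$ for $a<a_*$ and is exponentially smaller for $a>a_*$. A gamma prior of shape $\alpha$ on the interior edge multiplies $\epsilon/4$ by $(\log(1/\epsilon))^{\alpha-1}/\Gamma(\alpha)$. In Section 3 we show that the constant $1/4$ is common to all reversible models, give the corresponding constant for a trichotomy in any tree, and determine the exponent of $\epsilon$ for arbitrary polytomies.

Several ingredients are borrowed. The Gaussian form of the marginal likelihoods, for fluctuations of ordinary size, underlies the limit laws of Yang and Susko. To go beyond that range we use signed roots of likelihood ratios as coordinates, as in Bickel and Ghosh (1990). Dudley and Haughton (2002) used signed roots to approximate posterior probabilities with small relative error, and Lemma~\ref{root}(i) is a result of their kind. Approximating models by cones goes back to Chernoff (1954), and the lattice effect in Theorem~\ref{main}(b) is of the type found by Bahadur and Ranga Rao (1960).

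\section{The frequency of the paradox for three taxa}

The resolved trees are $T_1=((1,2),3)$, $T_2=((2,3),1)$ and $T_3=((3,1),2)$. Each satisfies a molecular clock, with an interior edge of length $t_0$ and a cherry of age $t_1$. Number the site patterns $xxx,xxy,yxx,xyx$ as $0,1,2,3$. For the two-state symmetric process on $T_1$ their probabilities are (Yang and Rannala 2005)
$$p_0,\,p_1=\tfrac14\bigl(1+e^{-4t_1}\pm2e^{-4(t_0+t_1)}\bigr),\qquad p_2=p_3=\tfrac14(1-e^{-4t_1}).$$
On $T_j$, patterns $1$ and $j$ exchange roles. The data are the pattern counts ${\bf n}=(n_0,\dots,n_3)$ of $n$ independent sites from the star tree $T_0$ with edge length $t_1^0>0$. Its pattern distribution $q$ has $q_0=\frac14(1+3e^{-4t_1^0})$ and $q_1=q_2=q_3$.

We say that a prior has {\em shape} $\alpha>0$ if the three trees are equally likely and have the same branch length density $t_0^{\alpha-1}f(t_0,t_1)$, where $f$ is continuous and positive on $[0,\infty)\times(0,\infty)$. The priors of Steel and Matsen have shape $1$ (as in their proof, positivity includes $t_0=0$). Independent gamma priors have the shape of the prior on $t_0$. Put
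$$\pi_n(\epsilon)=\PP\bigl[\PP(T_1|{\bf n})>1-\epsilon\bigr],\qquad L=\log\frac1\epsilon,\qquad \psi(\epsilon)=\frac{\epsilon L^{\alpha-1}}{\Gamma(\alpha)}.$$
Thus $\psi(\epsilon)=\epsilon$ for shape $1$. By symmetry, $\pi_n$ is the same for $T_2$ and $T_3$.

The variables $y=p_0$ and $w=p_1/(1-p_0)$ are smooth coordinates for the branch lengths. They range over $\frac14<y<1$, $\frac13\le w<\min\{1,y/(1-y)\}$, and $t_0=0$ corresponds to $w=\frac13$. In these coordinates the prior density is $(w-\frac13)^{\alpha-1}h(y,w)$, with $h$ continuous and positive. Let
$$\delta(w)=w\log(3w)+(1-w)\log\bigl(\tfrac32(1-w)\bigr),$$
$$w_*=\min\Bigl\{1,\frac{q_0}{1-q_0}\Bigr\},\qquad a_*=(1-q_0)\delta(w_*).$$
Then $0<a_*\le\frac12\log3<\log2$, and $a_*=(1-q_0)\log3$ when $q_0\ge\frac12$. Our main result is the following.

\begin{theorem}\label{main}
Take any $t_1^0>0$ and any prior of shape $\alpha$. Let $n\to\infty$ and $\epsilon\to0$ with $L/n\to a\in[0,\infty]$.
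\begin{itemize}
\item[(a)] If $a=0$, then $\pi_n(\epsilon)\sim\frac14\psi(\epsilon)$.
\item[(b)] If $0<a<a_*$, define $\omega\in(\frac13,w_*)$ by $(1-q_0)\delta(\omega)=a$, and put
$$H=\frac{h(q_0,\omega)}{h(q_0,1/3)}\left(\frac{(3\omega-1)^2}{4\delta(\omega)}\right)^{\alpha-1}.$$
All limit points of $\pi_n(\epsilon)/\psi(\epsilon)$ lie in $[\frac38(1-\omega)H,\frac34\omega H]$. For all but countably many $a$,
$$\pi_n(\epsilon)\sim\frac{3(3\omega-1)H}{8\log\bigl(2\omega/(1-\omega)\bigr)}\,\psi(\epsilon).$$
\item[(c)] If $a_*\le a<\log2$, then $\pi_n(\epsilon)=e^{-nI(a)+o(n)}$, with $I$ given by (\ref{rate}) below. Here $I(a_*)=a_*$, and $a<I(a)<\infty$ for $a>a_*$.
\item[(d)] If $a>\log2$, then $\pi_n(\epsilon)=0$ for all large $n$.
\end{itemize}
In particular, for each $b\in(0,a_*)$ there is a constant $C$ such that, for all large $n$,
\begin{equation}\label{twosided}
C^{-1}\psi(\epsilon)\le\pi_n(\epsilon)\le C\psi(\epsilon)\qquad\text{for every }\epsilon\in[e^{-bn},\tfrac12].
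\end{equation}
This fails for every $b>a_*$.
\end{theorem}

The theorem of Steel and Matsen follows from the lower bound in (\ref{twosided}) with $\alpha=1$ and $\epsilon$ fixed.

\medskip\noindent{\em Proof of Theorem~\ref{main}.}
Part (a) is a case of Corollary~\ref{quarter}(i), whose proof does not use the present theorem. We prove the other parts here.

Let $\cS$ be the simplex of pattern distributions. For $x,p\in\cS$ put
$$\ell(x,p)=\sum_ix_i\log\frac{p_i}{q_i},\qquad D(x)=\ell(x,x).$$
Thus $D(x)$ is the Kullback--Leibler divergence of $x$ from $q$, and $\ell(x,p)\le D(x)$ with equality only for $p=x$. Let $B_j(x)$ be the prior expectation of $e^{n\ell(x,p)}$ on $T_j$. For $x={\bf n}/n$ the posterior odds of $T_1$ are $R=B_1/(B_2+B_3)$, so $\pi_n(\epsilon)$ is the probability of the event
$$E=\{R>(1-\epsilon)/\epsilon\}.$$

The distributions arising on $T_1$ have as their closure the triangle
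$$\cM_1=\{p\in\cS:p_0\ge p_1\ge p_2=p_3\}.$$
Define $\cM_2,\cM_3$ likewise, and let $\cM_0$ be the side common to all three. Put $\ell_j^*(x)=\max_{p\in\cM_j}\ell(x,p)$ and
\begin{equation}\label{rate}
\Lambda=\ell_1^*-\max\{\ell_2^*,\ell_3^*\},\qquad I(a)=\min\{D(x):\Lambda(x)\ge a\}.
\end{equation}
Let $x(w)$ be the point of $\cS$ with $x_0=q_0$, $x_1=(1-q_0)w$ and $x_2=x_3$, so that $D(x(w))=(1-q_0)\delta(w)$. Finally, put $N=n-n_0$ and $b_N(i)=\binom Ni(\frac13)^i(\frac23)^{N-i}$.

\medskip\noindent{\em Claim:}
\begin{itemize}
\item[(i)] $\Lambda$ is continuous, and $n^{-1}\log R\to\Lambda$ uniformly on $\cS$.
\item[(ii)] $\Lambda\le D$, with equality exactly at the points $x(w)$, $\frac13\le w\le w_*$.
\item[(iii)] $\max\Lambda=\log2$, and $I(a)=\inf\{D(x):\Lambda(x)>a\}$ for $0<a<\log2$.
\item[(iv)] In case (b), put $\beta=\frac34(3\omega-1)$. If ${\bf n}/n\to x(\omega)$, then
$$\epsilon R\sim\frac{\beta H\psi(\epsilon)}{2\,b_N(n_1)}.$$
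\end{itemize}
These four statements are proved in the Appendix.

We use Sanov's theorem (Dembo and Zeitouni 1998, Section 2.1): the upper limit of $n^{-1}\log\PP({\bf n}/n\in A)$ is at most $-\inf_AD$ for closed $A\subset\cS$, and the lower limit is at least $-\inf_AD$ for relatively open $A$. By (i), for each $\tau>0$ and large $n$, the event $E$ lies between $\{\Lambda>a+\tau\}$ and $\{\Lambda\ge a-\tau\}$. Letting $\tau\to0$, and using compactness and (iii), gives the asymptotic formula in (c). The assertions about $I$ follow from (ii) and (iii). Part (d) follows from (i) and (iii).

Now let $0<a<a_*$, and let $U$ be the event
$$|x_0-q_0|\le\tau^2,\qquad |n_1/N-\omega|\le\tau,\qquad |x_2-x_3|\le\tau.$$
By (ii), $x(\omega)$ is the only point with $\Lambda\ge a$ and $D\le a$. Compactness and Sanov's theorem therefore give $\PP(E\setminus U)\le e^{-(a+c)n}$ for large $n$, where $c=c(\tau)>0$. This is $o(\psi(\epsilon))$. So we may let $\tau\to0$ so slowly that $\PP(E\setminus U)=o(\psi(\epsilon))$ still holds, and also $n^{-1/2}+|L/n-a|=o(\tau^2)$.

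The first condition in $U$ then has probability $1-o(1)$. So has the third, uniformly, given $N$ and $n_1$. Given $N$, the count $n_1$ has distribution $b_N$. Uniformly on $U$,
\begin{equation}\label{binom}
b_N(n_1)\sim\frac{e^{-N\delta(n_1/N)}}{\sqrt{2\pi n(1-q_0)\omega(1-\omega)}},\qquad
\frac{b_N(n_1+1)}{b_N(n_1)}\to e^{-\lambda},
\end{equation}
where $\lambda=\delta'(\omega)=\log(2\omega/(1-\omega))>0$. Let $\nu(N)>N/3$ be the real value of $n_1$ at which the approximation to $b_N(n_1)$ in (\ref{binom}) equals $\beta H\psi(\epsilon)/2$. Then $\nu(N)/N=\omega+O(\tau^2)$. By (iv), on $U$ the event $E$ takes the form $n_1>\nu(N)+o(1)$, with a uniform error term. Summing a geometric series gives
\begin{equation}\label{geom}
\PP(E\cap U\,|\,N)\sim\frac{\beta H\psi(\epsilon)}2\cdot\frac{e^{-\lambda u}}{1-e^{-\lambda}},\qquad u=\lceil\nu(N)\rceil-\nu(N),
\end{equation}
as long as $u$ stays away from $0$ and $1$. In every case the left side lies, up to a factor $1+o(1)$, between the values of the right side at $u=1$ and $u=0$. These values are $\frac38(1-\omega)H\psi(\epsilon)$ and $\frac34\omega H\psi(\epsilon)$, which proves the first part of (b).

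Differentiating the relation $N\delta(\nu/N)=\text{constant}$ shows that, uniformly over the relevant $N$,
$$\nu(N+1)-\nu(N)\to\gamma:=-\lambda^{-1}\log\bigl(\tfrac32(1-\omega)\bigr).$$
As a function of $\omega\in(\frac13,1)$, $\gamma$ is analytic, with limits $\frac13$ and $1$ at the endpoints. Hence it is irrational for all but countably many $a$. Suppose that it is irrational. The total variation distance between the laws of the binomial variable $N$ and of $N+1$ tends to $0$. So for each integer $j\ne0$,
$$\EE\, e^{2\pi\mathrm ij\nu(N)}=e^{2\pi\mathrm ij\gamma}\,\EE\, e^{2\pi\mathrm ij\nu(N)}+o(1),$$
where $\nu$ is defined arbitrarily outside the relevant range. These expectations must therefore tend to $0$, and $u$ is asymptotically uniform on $[0,1]$. Averaging (\ref{geom}) gives $\beta H\psi(\epsilon)/(2\lambda)$, which completes (b).

Finally, suppose (\ref{twosided}) failed for some $b<a_*$. Then $\pi_n(\epsilon)/\psi(\epsilon)$ would tend to $0$ or $\infty$ along a sequence on which $\epsilon$ and $L/n$ converge. By (a) and (b) the limit of $\epsilon$ is positive, so $\pi_n(\epsilon)\to0$. For $\epsilon'\to0$ slowly enough we would then have $\pi_n(\epsilon')\le\pi_n(\epsilon)=o(\psi(\epsilon'))$, contrary to (a). The failure for $b>a_*$ follows from (c).
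\hfill$\Box$

\section{The frequency of the paradox for other models and trees}

Now let $T_0$ be any unresolved tree, and let $d\ge1$ be the number of edges needed to resolve it. Sites are independent, and their distribution $q$ gives positive probability to each of $k+1$ patterns. The analysis compares the resolved trees on the same taxa. Tree $T$ has pattern distribution $p_T(\theta)$ and prior measure $\Pi_T$, whose total mass is the prior probability of $T$. Its posterior probability is proportional to
$$B_T(x)=\int e^{n\ell(x,p_T(\theta))}\,\Pi_T(d\theta),\qquad x={\bf n}/n.$$
Throughout this section we assume the following.
\begin{itemize}
\item[(R1)] For each resolution $T$ of $T_0$, the parameters near the generating value have coordinates $\theta=(s,\eta)\in[0,\infty)^d\times\RR^r$, where $s$ lists the lengths of the new edges and $p_T(0)=q$. The map $p_T$ extends to a smooth $\cS$-valued map near $0\in\RR^{d+r}$, with injective derivative $J_T$ at $0$. Also, $p_T(0,\eta)$ does not depend on $T$.
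\item[(R2)] For such $T$, $p_T(\theta)$ is bounded away from $q$ outside any neighbourhood of $0$. For all other $T$, it is bounded away from $q$ everywhere.
\item[(R3)] For each resolution $T$, near $0$ the measure $\Pi_T$ has density $f_T(\theta)\prod_es_e^{\alpha-1}$, where $\alpha>0$ and $f_T$ is continuous and positive.
\end{itemize}

Give the space $V=\{u\in\RR^{k+1}:\sum u_i=0\}$ the Fisher inner product $\langle u,v\rangle=\sum u_iv_i/q_i$, with norm $|\cdot|$. Let $W\subset V$ be spanned by the derivatives of $p_T$ with respect to $\eta$ at $0$. For a new edge $e$ of $T$, let $v_{T,e}$ be the component of $\partial p_T/\partial s_e(0)$ orthogonal to $W$. Let $C_T$ be the cone of non-negative combinations of the $v_{T,e}$. Write $\pr_T$ and $\pr_W$ for the nearest-point projections onto $C_T$ and $W$.

By a {\em standard model} we mean a stationary, irreducible, reversible Markov process on finitely many (at least two) states, with a given rate matrix and a given distribution of rates across sites that is not concentrated at $0$. The trees are either unrooted, or rooted with a clock, and $T_0$ has positive edge lengths. This includes the general time-reversible model with gamma rates and invariable sites. All lemmas of this section are proved in the Appendix.

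\begin{lemma}\label{standard}
Standard models satisfy (R1) and (R2). For them, $v_{T,e}$ depends only on the split or clade defined by $e$, and $\sum_ev_{T,e}\notin C_{T'}$ for any resolution $T'\ne T$.
\end{lemma}

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $\epsilon$ and may change between occurrences. Hoeffding's inequality and Stirling's formula give
\begin{equation}\label{hoeff}
\PP(|{\bf n}/n-q|>u)\le Ce^{-cnu^2},
\end{equation}
\begin{equation}\label{stirling}
\PP({\bf n}/n=x)\sim(2\pi n)^{-k/2}\Bigl(\prod_iq_i\Bigr)^{-1/2}e^{-nD(x)},
\end{equation}
the second as $n\to\infty$ and $x\to q$ through possible values of ${\bf n}/n$.

\subsection{A single trichotomy}

Let $d=1$. There are three resolutions $T_1,T_2,T_3$, with vectors $v_1,v_2,v_3$. Put $G_{ij}=\langle v_i,v_j\rangle$ and $f_j=f_{T_j}(0)$, and define $\pi_n(\epsilon)$ for $T_1$ as before.

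\begin{theorem}\label{tri}
If $\epsilon\to0$ and $L=o(n)$, then $\pi_n(\epsilon)/\psi(\epsilon)\to c_1$, where
$$c_1=2^{\alpha-1}\left[\,\sum_{j=2,3}\frac{f_j}{f_1}\left(\frac{G_{11}}{|G_{1j}|}\right)^{\alpha}\right]^{-1}$$
if $G_{12}$ and $G_{13}$ are both negative, and $c_1=0$ otherwise.
\end{theorem}

\noindent{\em Proof of Theorem~\ref{tri}.}
Put $\hat v_j=v_j/|v_j|$, $\rho_j=\langle\hat v_1,\hat v_j\rangle$, $\mu_j=f_jG_{jj}^{-\alpha/2}$ and
$$g(z)=\int_0^\infty u^{\alpha-1}e^{uz-u^2/2}\,du.$$
This function is increasing, and Laplace's method gives, as $z\to\infty$,
\begin{equation}\label{gasym}
g(z)\sim\sqrt{2\pi}\,z^{\alpha-1}e^{z^2/2},\qquad g(-z)\sim\Gamma(\alpha)z^{-\alpha}.
\end{equation}
Since $g'$ is the same integral with $\alpha+1$ in place of $\alpha$, we have $g'(z)/g(z)\le C(1+|z|)$. For a standard normal variable $\zeta$, the estimate $\PP(\zeta>z)\sim e^{-z^2/2}/(\sqrt{2\pi}z)$ and (\ref{gasym}) give
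\begin{equation}\label{gtail}
\PP\bigl(g(\zeta)>t\bigr)\sim\frac{(2\log t)^{\alpha/2-1}}{t}\qquad(t\to\infty).
\end{equation}

The usual normal approximation to the counts loses its relative accuracy once $L$ reaches order $n^{1/3}$. The next lemma supplies coordinates in which no such loss occurs.

\begin{lemma}\label{root}
Near $q$ there are smooth functions $F_0\ge0$ and $\xi_1,\xi_2,\xi_3$, with $\xi_j(x)=\langle\hat v_j,x-q\rangle+O(|x-q|^2)$, that have the following properties.
\begin{itemize}
\item[(i)] There is a constant $C_0>0$ such that, as $n\to\infty$ and $x\to q$ at any rates,
$$B_{T_j}(x)\sim C_0\,n^{-(r+\alpha)/2}e^{nF_0(x)}\mu_j\,g\bigl(\sqrt n\,\xi_j(x)\bigr)\qquad(j=1,2,3).$$
Every other $B_T(x)$ is negligible compared with each of these.
\item[(ii)] There is a diffeomorphism $\Psi$ from a neighbourhood of $q$ to a neighbourhood of $0$ in $V$, whose derivative at $q$ is the identity, such that
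$$D(x)=\tfrac12|\Psi(x)|^2\qquad\text{and}\qquad\xi_1(x)=\langle\hat v_1,\Psi(x)\rangle.$$
\end{itemize}
\end{lemma}

To apply the lemma we first smooth the counts. Add independent uniform $[0,1)$ variables to $n_1,\dots,n_k$, subtract their sum from $n_0$, and divide by $n$. Call the result $\tilde x$, and let $Z=\sqrt n\,\Psi(\tilde x)$. By (\ref{hoeff}), for a large constant $M\ge2$, outside an event of probability $O(\epsilon^2)$ the vector $Z$ is defined and lies in the ball $|Z|\le M\sqrt L$.

On this ball $|x-q|=O(\sqrt{L/n})=o(1)$ and $\tilde x-x=O(1/n)$. The gradient of $D$ vanishes at $q$, so $nD(\tilde x)-nD(x)=o(1)$. The volume element of $V$ is $(\prod_iq_i)^{-1/2}dx_1\cdots dx_k$. Therefore (\ref{stirling}) and Lemma~\ref{root}(ii) show that, uniformly on the ball, the density of $Z$ is $1+o(1)$ times the standard normal density on $V$.

Write $Z=z\hat v_1+y$ with $y\perp\hat v_1$. Then $z=\sqrt n\,\xi_1(\tilde x)$, and for $j=2,3$,
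\begin{equation}\label{zj}
z_j:=\sqrt n\,\xi_j(\tilde x)=\rho_jz+\langle\hat v_j,y\rangle+O(L/\sqrt n),
\end{equation}
where the error is $o(\sqrt L)$. Replacing $x$ by $\tilde x$ changes $\log g(\sqrt n\,\xi_j)$ by $O(\sqrt{L/n})=o(1)$. Hence, uniformly on the ball, the posterior odds of $T_1$ are $(1+o(1))R_n(Z)$, where
$$R_n(Z)=\frac{\mu_1g(z)}{\mu_2g(z_2)+\mu_3g(z_3)}.$$
It thus suffices to show, for any $\epsilon'\sim\epsilon$, that the part of the ball on which $R_n>1/\epsilon'$ has standard normal measure $(c_1+o(1))\psi(\epsilon)$.

Let $P_n(y)$ be the normal measure, in the variable $z$, of the section of this set at $y$. On the ball $|z_j|\le C\sqrt L$, so $g(z_j)\ge cL^{-\alpha/2}$. Every section therefore lies in $\{g(z)\ge cL^{-\alpha/2}/\epsilon\}$, and (\ref{gtail}) gives
\begin{equation}\label{dom}
P_n(y)\le C\psi(\epsilon)\qquad\text{for all }y.
\end{equation}
The same inclusion forces $z\ge\sqrt{2L}-1$ when $L$ is large. The range $z>\sqrt{2L}+1$ has measure at most $\epsilon e^{-\sqrt{2L}}=o(\psi(\epsilon))$.

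Now fix $y$. The remaining range $|z-\sqrt{2L}|\le1$ eventually lies inside the ball, and on it (\ref{zj}) gives $z_j=(\rho_j+o(1))\sqrt{2L}$. If $\rho_2,\rho_3<0$, then by (\ref{gasym}) the condition $R_n>1/\epsilon'$ reads
$$g(z)>(1+o(1))\,\frac{\Gamma(\alpha)}{\epsilon\,(2L)^{\alpha/2}}\sum_{j=2,3}\frac{\mu_j}{\mu_1|\rho_j|^{\alpha}}.$$
The $j$th summand equals $(f_j/f_1)(G_{11}/|G_{1j}|)^\alpha$, so (\ref{gtail}) gives $P_n(y)/\psi(\epsilon)\to c_1$. If instead some $\rho_j\ge0$, then $L^{\alpha/2}g(z_j)\to\infty$ on this range, and (\ref{gtail}) gives $P_n(y)/\psi(\epsilon)\to0$. By (\ref{dom}) we may integrate over $y$ using dominated convergence, which proves the theorem.
\hfill$\Box$

\begin{corollary}\label{quarter}
Let $\epsilon\to0$ and $L=o(n)$.
\begin{itemize}
\item[(i)] For the rooted star tree on three taxa, any standard model and any prior of shape $\alpha$, we have $\pi_n(\epsilon)\sim\frac14\psi(\epsilon)$.
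\item[(ii)] Consider the unrooted star tree on four taxa, with edge lengths $l_1,\dots,l_4$ and the two-state symmetric process. Let $T_1=12|34$, $\alpha=1$ and $f_1=f_2=f_3$. Put $u_i=e^{4l_i}-1$ and
$$\sigma_0=\sum_{\substack{S\subset\{1,2,3,4\}\\|S|\ge3}}\ \prod_{i\in S}u_i,\quad
\sigma_2=4(u_1u_3+u_2u_4),\quad\sigma_3=4(u_1u_4+u_2u_3).$$
Then
$$\frac{\pi_n(\epsilon)}\epsilon\to\frac{\sigma_0\sigma_2\sigma_3}{(\sigma_2+\sigma_3)(\sigma_2\sigma_3+\sigma_0\sigma_2+\sigma_0\sigma_3)}\in\Bigl(0,\frac14\Bigr).$$
When all the $l_i$ equal $l$, the limit is $\frac14-(1+e^{4l})^{-2}$.
\end{itemize}
\end{corollary}

\noindent{\em Proof.}
(i) By reversibility, $T_1$ has the same pattern distribution as the unrooted tree with edge lengths $(t_1,t_1,t_1+2t_0)$, and similarly for $T_2$ and $T_3$. So at the star tree the three derivatives with respect to $t_0$ add up to twice the derivative with respect to $t_1$, which lies in $W$. Hence $v_1+v_2+v_3=0$. The three vectors have equal norms by symmetry, so $G_{12}=G_{13}=-G_{11}/2$ and $c_1=2^{\alpha-1}/2^{\alpha+1}=\frac14$.

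(ii) We use the spectral coordinates of Hendy and Penny (1993). Let $T_2=13|24$ and $T_3=14|23$. Code the leaf states as $X_i=\pm1$, and for $|A|$ even let $y_A=\EE\prod_{i\in A}X_i$, regarded as a function of the pattern distribution. Put $A_1=\log(y_{1234}/(y_{12}y_{34}))$ and $S_1=(A_2+A_3-A_1)/8$, with $A_2,A_3,S_2,S_3$ defined symmetrically. On $T_j$ with interior edge length $s$ we have $A_j=0$ and $A_i=4s$ for $i\ne j$. So $S_j=s$ and $S_i=0$ for $i\ne j$. Identifying complementary patterns, $W^\perp$ has dimension $7-4=3$. The gradients of the $S_j$ at $q$ thus form the basis of $W^\perp$ dual to $v_1,v_2,v_3$, and their Gram matrix is $G^{-1}$.

Represent a differential $u\mapsto\sum_iu_iF(i)$ by the function $F$ of the site pattern. Inner products of gradients are then covariances under $q$. Let $X_0$ be the central state and $Y_i=e^{2l_i}X_iX_0-1$. These variables are independent, with mean $0$ and variance $u_i$, and the differential of $\log y_A$ is represented by $\prod_{i\in A}(1+Y_i)$. Expanding, the differential of $8S_1$ is represented, up to an additive constant, by
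$$2(Y_1Y_2+Y_3Y_4)+\sum_{|S|\ge3}\prod_{i\in S}Y_i.$$
Put $\sigma_1=4(u_1u_2+u_3u_4)$. It follows that $64G^{-1}$ has diagonal entries $\sigma_j+\sigma_0$ and all other entries $\sigma_0$. By cofactors, $(G_{11},G_{12},G_{13})$ is a positive multiple of
$$(\sigma_2\sigma_3+\sigma_0\sigma_2+\sigma_0\sigma_3,\ -\sigma_0\sigma_3,\ -\sigma_0\sigma_2).$$
Theorem~\ref{tri} gives the stated limit, which is less than $\sigma_2\sigma_3/(\sigma_2+\sigma_3)^2\le\frac14$. When all $u_i=u$ it equals $u(u+4)/(4(u+2)^2)=\frac14-(u+2)^{-2}$.
\hfill$\Box$

\subsection{Arbitrary polytomies}

Let $d$ be arbitrary, and let $\cA$ be a set of resolved trees that contains some but not all resolutions of $T_0$. For example, $\cA$ may be one resolution, or all trees containing a clade that is compatible with $T_0$ but absent from it. Let $\pi_n^{\cA}(\epsilon)$ be the probability that $\cA$ has posterior probability above $1-\epsilon$. With $T$ ranging over the resolutions, define
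$$\Delta(z)=\max_{T\in\cA}|\pr_Tz|^2-\max_{T\notin\cA}|\pr_Tz|^2,\qquad\frac1\kappa=\max_{|z|\le1}\Delta(z).$$
Clearly $\kappa\ge1$, and $\kappa$ does not depend on the prior. For a standard model $\kappa$ is finite, since Lemma~\ref{standard} gives $\Delta(\sum_ev_{T,e})>0$ for any resolution $T\in\cA$.

\begin{theorem}\label{poly}
If $\kappa<\infty$, there are positive constants $L_0,c_0,C$ such that, whenever $L_0\le L\le c_0n$,
$$\bigl|\log\pi_n^{\cA}(\epsilon)+\kappa L\bigr|\le C\bigl(\log L+L^{3/2}n^{-1/2}\bigr).$$
In particular, $\pi_n^{\cA}(\epsilon)=\epsilon^{\kappa+o(1)}$ when $\epsilon\to0$ and $L=o(n)$.
\end{theorem}

\noindent{\em Proof of Theorem~\ref{poly}.}
Put $z=\sqrt n(x-q)$. We use the following estimate.

\begin{lemma}\label{cone}
Uniformly for $2\le K\le c\sqrt n$ and $|z|\le K$, the logarithm of the posterior odds of $\cA$ is $\frac12\Delta(z)+O(\log K+K^3n^{-1/2})$.
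\end{lemma}

Take $K=M\sqrt L$, where $M\ge3\sqrt\kappa$ is so large that (\ref{hoeff}) gives $\PP(|z|>K)=O(\epsilon^\kappa)$. Write $\mathcal E=\log L+L^{3/2}n^{-1/2}$. For small $c_0$ the lemma applies, with error $O(\mathcal E)$. Since $nD(x)=|z|^2/2+O(|z|^3n^{-1/2})$, (\ref{stirling}) shows that each possible value of $z$ with $|z|\le K$ has probability
\begin{equation}\label{point}
n^{-k/2}\exp\bigl(-|z|^2/2+O(\mathcal E)\bigr).
\end{equation}
There are $O((K\sqrt n)^k)$ such values. Those that give $\cA$ posterior probability above $1-\epsilon$ satisfy $|z|^2/2\ge\kappa\Delta(z)/2\ge\kappa L-O(\mathcal E)$. Summing (\ref{point}) proves the upper bound on $\pi_n^\cA(\epsilon)$.

For the lower bound, choose a unit vector $z^*$ with $\Delta(z^*)=1/\kappa$. Consider the ball of radius $1/K$ about $\sqrt{2\kappa(L+C_1\mathcal E)}\,z^*$. Here we first take $C_1$ large, and then $L_0$ large and $c_0$ small, so that $C_1\mathcal E\le L$ and the ball lies in $\{|z|\le K\}$. On the latter set $\Delta$ and $|z|^2$ have Lipschitz constant $O(K)$. So throughout the small ball the log odds exceed $L$, while $|z|^2/2=\kappa L+O(\mathcal E)$. For small $c_0$ this ball contains at least $c(\sqrt n/K)^k$ possible values of $z$. Summing (\ref{point}) over them completes the proof.
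\hfill$\Box$

\begin{corollary}
Let $\cA$ consist of a single resolution $T$, in a standard model. If $d\ge2$ then $\kappa>1$. For the two-state symmetric process on the unrooted star tree with $m\ge4$ taxa and all edges of length $l$, we have $\kappa\to m-3$ as $l\to0$.
\end{corollary}

\noindent{\em Proof.}
If $\kappa=1$, some unit vector $z\in C_T$ has $\pr_{T'}z=0$ for all $T'\ne T$. This means that $\langle z,v\rangle\le0$ for every $v\in C_{T'}$. When $d\ge2$, each new edge of $T$ also belongs to another resolution, obtained by rearranging $T$ around a different new edge. So $\langle z,v_{T,e}\rangle\le0$ for all $e$. As $z\in C_T$, this gives $|z|^2\le0$, a contradiction.

For the second statement, regard patterns and splits as elements of the group of subsets of the taxa, modulo complementation, under symmetric difference. Let $\|A\|$ be the size of the smaller side of $A$. This satisfies the triangle inequality, and $q(A)$ has order $l^{\|A\|}$ as $l\to0$. The derivative of the pattern distribution with respect to the length of the edge with split $A$ is $\partial_A=q(\cdot+A)-q$. Thus
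$$\langle\partial_A,\partial_B\rangle=\sum_X\frac{q(X+A)\,q(X+B)}{q(X)}-1.$$
The term $X=A$ gives $|\partial_A|^2\ge c\,l^{-\|A\|}$. For $A\ne B$ we have $\|X+A\|+\|X+B\|\ge1$ and $2\|X\|\le\|X+A\|+\|A\|+\|X+B\|+\|B\|$. So every term is $O(l^{(1-\|A\|-\|B\|)/2})$, and the cosine of the angle between $\partial_A$ and $\partial_B$ is $O(l^{1/2})$. This includes the pendant splits, whose derivatives span $W$. Hence the Gram matrix of the normalised vectors $v_{T,e}$, one for each non-trivial split, tends to the identity.

Near the identity, $1/\kappa$ is a continuous function of this matrix, as one sees by representing the vectors as the columns of its square root. For orthonormal vectors, $|\pr_Tz|^2=\sum_{e\in T}(z_e^+)^2$, the sum being over the $m-3$ interior edges. Comparison with the trees that differ from $T$ in one edge gives $\Delta(z)\le\min_{e\in T}(z_e^+)^2\le|z|^2/(m-3)$. Equality holds when $z$ is the sum of the unit vectors of $T$.
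\hfill$\Box$

\subsection{Concluding remarks}

For three taxa and a prior of shape $1$, the chance that some resolution has posterior probability above $1-\epsilon$ is asymptotically $3\epsilon/4$. So the paradox persists at every subexponential level, but somewhat less often than the nominal error rate $\epsilon$. Shape $1$ is the dividing case: the ratio of this chance to $\epsilon$ tends to $0$ when $\alpha<1$ and to infinity when $\alpha>1$. The proof of Corollary~\ref{quarter}(i) also applies when the rate matrix or the rate distribution has unknown parameters, provided (R1)--(R3) hold. All our results assume that the model is correct. Yang and Zhu (2018) show that under a misspecified model extreme support can be typical.

We have not determined the exact order of $\pi_n(\epsilon)$ at the threshold $a=a_*$, or the factor that multiplies $\epsilon^\kappa$ when $d\ge2$. It would also be interesting to know how $\kappa$ depends on the shape of the resolution when the edges are not short.

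\section*{References}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur RR, Ranga Rao R. 1960. On deviations of the sample mean. Ann. Math. Statist. 31: 1015--1027.

Bickel PJ, Ghosh JK. 1990. A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. Ann. Statist. 18: 1070--1090.

Chernoff H. 1954. On the distribution of the likelihood ratio. Ann. Math. Statist. 25: 573--578.

Dembo A, Zeitouni O. 1998. Large Deviations Techniques and Applications. 2nd ed. Springer.

Dudley RM, Haughton D. 2002. Asymptotic normality with small relative errors of posterior probabilities of half-spaces. Ann. Statist. 30: 1311--1344.

Falconnet M. 2010. Priors for the Bayesian star paradox. Math. Biosci. 228: 90--99. arXiv:0911.0733.

Hendy MD, Penny D. 1993. Spectral analysis of phylogenetic data. J. Classif. 10: 5--24.

Kolaczkowski B, Thornton JW. 2006. Is there a star tree paradox? Mol. Biol. Evol. 23: 1819--1823.

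Lewis PO, Holder MT, Holsinger KE. 2005. Polytomies and Bayesian phylogenetic inference. Syst. Biol. 54: 241--253.

Semple C, Steel M. 2003. Phylogenetics. Oxford University Press.

Steel M, Matsen FA. 2007. The Bayesian `star paradox' persists for long finite sequences. Mol. Biol. Evol. 24: 1075--1079. arXiv:q-bio/0611007.

Susko E. 2008. On the distributions of bootstrap support and posterior distributions for a star tree. Syst. Biol. 57: 602--612.

Susko E. 2015. Bayesian long branch attraction bias and corrections. Syst. Biol. 64: 243--255.

Yang Z. 2007. Fair-balance paradox, star-tree paradox, and Bayesian phylogenetics. Mol. Biol. Evol. 24: 1639--1655.

Yang Z, Rannala B. 2005. Branch-length prior influences Bayesian posterior probability of phylogeny. Syst. Biol. 54: 455--470.

Yang Z, Zhu T. 2018. Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. Proc. Natl. Acad. Sci. USA 115: 1854--1859.

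\endgroup

\section{Appendix: Proofs of Claims (i)--(iv) and Lemmas~\ref{standard}, \ref{root} and \ref{cone}}

\noindent{\em Proof of Claim (i):}
Clearly $B_j\le e^{n\ell_j^*}$. Fix $\tau\in(0,1)$ and a closed disc $\mathcal B$ in the interior of the triangle $\cM_j$. For $p\in\cM_j$, every $p'\in(1-\tau)p+\tau\mathcal B$ satisfies $\ell(x,p')\ge\ell(x,p)+\log(1-\tau)$. These sets have equal area and all lie in one compact subset of the interior, so their prior probabilities are at least some $c(\tau)>0$. Thus $B_j\ge c(\tau)(1-\tau)^ne^{n\ell_j^*}$, and $n^{-1}\log B_j\to\ell_j^*$ uniformly. Each $B_j$ is continuous by dominated convergence, so $\ell_j^*$ is continuous too. The claim follows.
\hfill$\Box$

\medskip\noindent{\em Proof of Claim (ii):}
First note that
\begin{equation}\label{onstar}
x_j\le(1-x_0)/3\quad\text{implies}\quad\ell_j^*(x)=\ell_0^*(x).
\end{equation}
Indeed, on $\cM_j$ with $p_0$ fixed, $\ell(x,p)$ depends on $w$ through $x_j\log w+(1-x_0-x_j)\log(1-w)$, which is then non-increasing for $w\ge\frac13$.

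Now $D-\Lambda=(D-\ell_1^*)+\max\{\ell_2^*,\ell_3^*\}$. Both terms are non-negative, the second because $q\in\cM_0$. The first vanishes exactly when $x\in\cM_1$. For such $x$, (\ref{onstar}) shows that the second equals
$$\ell_0^*(x)=x_0\log\frac{x_0}{q_0}+(1-x_0)\log\frac{1-x_0}{1-q_0},$$
which vanishes exactly when $x_0=q_0$. The points of $\cM_1$ with $x_0=q_0$ are the $x(w)$ with $\frac13\le w\le w_*$.
\hfill$\Box$

\medskip\noindent{\em Proof of Claim (iii):}
For $p\in\cM_1$, the point $p'=(1-\frac32p_1,\frac12p_1,\frac12p_1,\frac12p_1)$ lies in $\cM_0$, and $p\le2p'$ in each coordinate. Hence $\Lambda\le\ell_1^*-\ell_0^*\le\log2$. On the segment $x=(x_0,1-x_0,0,0)$, direct maximisation gives
$$\Lambda=\begin{cases}(1-x_0)\log3,&\frac12\le x_0\le1,\\[2pt]
-\log2-x_0\log x_0-(1-x_0)\log\frac{1-x_0}3,&\frac14\le x_0\le\frac12,\\[2pt]
\log2,&0\le x_0\le\frac14.\end{cases}$$
So $\Lambda$ increases strictly from $0$ to $\log2$ as $x_0$ decreases from $1$ to $\frac14$.

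Let $0<a<\log2$ and let $x$ attain $I(a)$. Replacing $x_2$ and $x_3$ by their average leaves $\ell_1^*$ unchanged. By convexity and symmetry it increases neither $D$ nor $\max\{\ell_2^*,\ell_3^*\}$. So we may assume $x_2=x_3$. It suffices to find points arbitrarily near $x$ with $\Lambda>a$, and for this we may assume $\Lambda(x)=a$.

By (\ref{onstar}), $w=x_1/(1-x_0)$ exceeds $\frac13$. With $x_0$ fixed and $x_2=x_3$, the function $\Lambda=\ell_1^*-\ell_0^*$ is convex in $w\in[\frac13,1]$, since $\ell_0^*$ depends only on $x_0$. It vanishes at $w=\frac13$. So if $w<1$, increasing $w$ strictly increases $\Lambda$. If $w=1$, then $x$ lies on the segment above, and we decrease $x_0$ instead.
\hfill$\Box$

\medskip\noindent{\em Proof of Claim (iv):}
Up to a factor that does not depend on $j$, $B_j$ equals
$$\iint y^{n_0}(1-y)^N\,(3w)^{n_j}\bigl(\tfrac32(1-w)\bigr)^{N-n_j}\,(w-\tfrac13)^{\alpha-1}h(y,w)\,dy\,dw.$$
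The likelihood is a product of unimodal functions of $y$ and of $w$. Its maximiser tends to $(q_0,\omega)$ for $j=1$, and to $(q_0,\frac13)$ for $j=2,3$. Outside any fixed neighbourhood of that point the likelihood is exponentially smaller than its maximum. As the prior has finite mass, only the neighbourhood matters.

Let $C_n=\int_0^1y^{n_0}(1-y)^Ndy$. Since $\frac13<\omega<w_*$, the point $(q_0,\omega)$ is interior, and the beta integral in $w$ shows that the integral for $j=1$ is asymptotic to
$$\frac{C_n\,(\omega-\frac13)^{\alpha-1}h(q_0,\omega)}{(N+1)\,b_N(n_1)}.$$
For $j=2,3$ we have $n_j/N\to(1-\omega)/2$. The logarithm of the likelihood factor in $w$ is concave and vanishes at $w=\frac13$. There its derivative is $\frac92(n_j-N/3)\sim-\beta N$, and nearby its second derivative is $O(N)$. Substituting $w=\frac13+u/N$ and using dominated convergence, the integral is asymptotic to
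$$C_n\,h(q_0,\tfrac13)\,\Gamma(\alpha)\,(\beta N)^{-\alpha}.$$
The claim follows on dividing, since $N\sim L/\delta(\omega)$ and $\beta(\omega-\frac13)=(3\omega-1)^2/4$.
\hfill$\Box$

\medskip\noindent{\em Proof of Lemma~\ref{standard}:}
For unrooted trees, let $\eta$ record the changes in the lengths of the edges of $T_0$. Under a clock, let it record the changes in the heights of the interior vertices of $T_0$, using the top vertex of each resolved polytomy. All edge lengths $l_e$ are then affine in $\theta$. If $s_e$ is the only non-zero coordinate, the resulting tree depends only on the split or clade of $e$, and hence so does $v_{T,e}$. Irreducibility and the positive edge lengths make $q$ positive.

Let $\mathcal L$ be the Laplace transform of the rate distribution. On $(0,\infty)$ it is analytic, with $\mathcal L'<0$. Diagonalising the rate matrix writes each pattern probability as a linear combination of terms $\mathcal L(\sum_e\lambda_el_e)$, where each $-\lambda_e\le0$ is an eigenvalue. The terms with $\lambda_e=0$ on all pendant edges sum to a constant, namely the product of the stationary probabilities of the leaf states. In every other term the argument is positive near $\theta=0$. This gives an analytic extension of $p_T$, whose coordinates are positive near $0$ and still sum to $1$.

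Take an eigenfunction $\varphi$ with eigenvalue $-\lambda<0$ and unit stationary variance. For leaves $i,j$ at distance $d_{ij}$, with states $X_i,X_j$, we have $\EE[\varphi(X_i)\varphi(X_j)]=\mathcal L(\lambda d_{ij})$. So near $q$ the distances are smooth functions of the pattern distribution, the same for every $T$. The distances determine the tree and its edge lengths once edges of length zero are contracted, and on a given resolved tree the edge lengths are linear in the distances (Semple and Steel 2003, Chapter 7). This proves that $J_T$ is injective. It also shows that if $p_T(\theta)\to q$, then $T$ resolves $T_0$ and $\theta\to0$, which is (R2).

Finally, suppose $\sum_ev_{T,e}\in C_{T'}$. Then $J_T\theta=J_{T'}\theta'$ for some $\theta=(s,\eta)$ with all $s_e=1$, and some $\theta'=(s',\eta')$ with $s'\ge0$. Distances are affine in the parameters, so $(T,\tau\theta)$ and $(T',\tau\theta')$ have equal distances for small $\tau>0$. All edges of the first tree have positive length, so $T'=T$.
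\hfill$\Box$

\medskip
The last two proofs use the following observation. By Pinsker's inequality, $\ell(x,p)\le D(x)-\frac12\|x-p\|_1^2$. So by (R2), for any fixed neighbourhood of $\theta=0$ and all $x$ close enough to $q$, the parameters outside it contribute at most $e^{-cn}$ to $B_T(x)$. The same bound holds for the whole of $B_T(x)$ if $T$ does not resolve $T_0$. Also, Taylor expansion near $(x,\theta)=(q,0)$ gives
\begin{equation}\label{taylor}
\ell(x,p_T(\theta))=\langle x-q,J_T\theta\rangle-\tfrac12|J_T\theta|^2+O\bigl((|x-q|+|\theta|)|\theta|^2\bigr).
\end{equation}

\noindent{\em Proof of Lemma~\ref{root}:}
We use the smooth extension of $p_{T_j}$, so $s$ may be negative. By (\ref{taylor}), $\ell(x,p_{T_j}(\theta))$ is uniformly strongly concave in $\theta$ near $(q,0)$. By the implicit function theorem it has a smooth local maximiser $\hat\eta_j(x,s)$ in $\eta$. Call the maximum $F_j(x,s)$. Then $F_0(x):=F_j(x,0)$ is non-negative and does not depend on $j$. The quadratic Taylor polynomial of $F_j$ at $(q,0)$ is
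$$\tfrac12|\pr_W(x-q)|^2+s\langle v_j,x-q\rangle-\tfrac12G_{jj}s^2.$$
So $F_j(x,\cdot)$ has a smooth maximiser $\hat s_j(x)=\langle v_j,x-q\rangle/G_{jj}+O(|x-q|^2)$. Taylor's formula with integral remainder gives
$$F_j(x,\hat s_j)-F_j(x,s)=\tfrac12A_j(x,s)^2(s-\hat s_j)^2,$$
where $A_j$ is smooth and positive and $A_j(q,0)=\sqrt{G_{jj}}$. Define
$$\xi_j(x)=\hat s_j(x)A_j(x,0),\qquad u=\xi_j+(s-\hat s_j)A_j(x,s).$$
Then $\xi_j$ has the required expansion, $u=0$ when $s=0$, and $\partial u/\partial s=\sqrt{G_{jj}}$ at $(q,0)$. We have the exact identities
\begin{equation}\label{exact}
F_j(x,\hat s_j)=F_0(x)+\tfrac12\xi_j^2,\qquad F_j(x,s)=F_0(x)+u\xi_j-\tfrac12u^2.
\end{equation}

(i) Fix $\tau>0$. Restrict the integral $B_{T_j}$ to $|\eta|\le b$ and $0\le s\le b'$. Choose $b$, and then $b'$, so small that the following hold on this region for $x$ close to $q$. First, $|\hat\eta_j|\le b/2$. Second, $f_{T_j}$, $\partial u/\partial s$, $u/s$ and the Hessian in $\eta$ (as a quadratic form) are within factors $1\pm\tau$ of their values at $(q,0)$. The value of that Hessian at $(q,0)$ does not depend on $j$. Integrate over $\eta$, change variables from $s$ to $u$, and use (\ref{exact}). The result is
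$$(1+O(\tau)+o(1))\,C_0n^{-r/2}e^{nF_0}\mu_j\int_0^{\bar u}u^{\alpha-1}e^{n(u\xi_j-u^2/2)}\,du,$$
where $\bar u$ is bounded away from $0$. Since $\xi_j\to0$, the last integral equals $n^{-\alpha/2}g(\sqrt n\,\xi_j)-O(e^{-cn})$. Now $g(\sqrt n\,\xi_j)\ge g(-\sqrt n)\ge cn^{-\alpha/2}$ and $F_0\ge0$. So this error, the omitted parameters and the other trees are all negligible. Letting $\tau\to0$ proves (i).

(ii) By (\ref{exact}),
\begin{equation}\label{split}
D(x)-\tfrac12\xi_1(x)^2=F_0(x)+\bigl(D(x)-F_1(x,\hat s_1)\bigr),
\end{equation}
and both terms on the right are non-negative. By the implicit function theorem there is a smooth curve $\bar p(s)=p_{T_1}(s,\eta(s))$ through $q$ with $\bar p(s)-q\perp W$. Its tangent at $q$ is $v_1$. Let $x$ be on this curve. The gradient of $\eta\mapsto\ell(x,p_{T_1}(0,\eta))$ at $0$ consists of inner products of $x-q$ with vectors of $W$, so it vanishes, and $F_0(x)=0$. The second term in (\ref{split}) also vanishes, because $x$ lies in the extended model.

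Parametrise the curve by the value of $\xi_1$, writing it as $\bar p^*(\xi_1)$. Let $y(x)$ be the component of $x-\bar p^*(\xi_1(x))$ orthogonal to $\hat v_1$. The map $x\mapsto\xi_1\hat v_1+y$ has the identity as its derivative at $q$. So $(\xi_1,y)$ are local coordinates, in which the curve is $y=0$. The function (\ref{split}) is non-negative and vanishes on $y=0$, so its gradient vanishes there as well. By Taylor's formula it equals $\frac12\langle y,Q(x)y\rangle$ for a smooth symmetric operator $Q(x)$ on $\hat v_1^\perp$. Since $D(x)=\frac12|x-q|^2+O(|x-q|^3)$, the operator $Q(q)$ is the identity. Then $\Psi=\xi_1\hat v_1+Q^{1/2}y$ has the required properties.
\hfill$\Box$

\medskip\noindent{\em Proof of Lemma~\ref{cone}:}
For a resolution $T$, substitute $\theta=u/\sqrt n$ in a small fixed neighbourhood of $0$. By (R3), the prior becomes $n^{-(d\alpha+r)/2}\prod_eu_e^{\alpha-1}\,du$, up to factors bounded above and below. By (\ref{taylor}), the exponent in $B_T$ is
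$$Q_z(u)+O\bigl((|z|+|u|)|u|^2n^{-1/2}\bigr),\qquad Q_z(u)=\langle z,J_Tu\rangle-\tfrac12|J_Tu|^2.$$
The image of $[0,\infty)^d\times\RR^r$ under $J_T$ is the orthogonal sum of $W$ and $C_T$. So the maximum of $Q_z$ on this set is
$$Q^*=\tfrac12|\pr_Wz|^2+\tfrac12|\pr_Tz|^2\ge0,$$
and it is attained at a point $u^*$ with $|u^*|=O(K)$.

If the neighbourhood and $K/\sqrt n$ are small, and $C$ is large, the exponent is at most $-c|u|^2$ for $|u|>CK$. That region contributes $O(1)$ to $n^{(d\alpha+r)/2}B_T$, as do the parameters outside the neighbourhood. On $|u|\le CK$ the error in the exponent is $O(K^3n^{-1/2})$, and the measure $\prod_eu_e^{\alpha-1}du$ has mass at most $K^{O(1)}$. In the other direction, on the cube $u^*+[0,1/K]^{d+r}$ we have $Q_z\ge Q^*-O(1)$, and this cube has mass at least $K^{-O(1)}$. Therefore
$$\log\bigl(n^{(d\alpha+r)/2}B_T\bigr)=\tfrac12|\pr_Wz|^2+\tfrac12|\pr_Tz|^2+O(\log K+K^3n^{-1/2}).$$
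Trees that do not resolve $T_0$ contribute $O(1)$ on the same scale. Sum over $\cA$ and over its complement, and divide. The term $|\pr_Wz|^2$ cancels, and the lemma follows.
\hfill$\Box$

\end{document}
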